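# How Many Thresholds Can *m* Factors Hide? Minimax Exponents for Heterogeneous Panels without a Rank Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much of heterogeneous panel threshold regression survives when the regressors are not assumed to proxy the interactive fixed effects. The errors contain at most $m$ factors, where $m$ is known, and the threshold effects are of order $T^{-\alpha}$, $0<\alpha<1/2$. We assume sub-Gaussian tails, geometric mixing, bounded local moments and non-collinear regressors. The number of units may be fixed or grow polynomially in $T$. All but $2m$ units can then be estimated at the usual rates, up to a logarithm. For fixed $n>m$, the minimax order of the $n$-th largest threshold error is, up to a logarithm, $\min\{1,T^{2\alpha\lfloor n/(n-m)\rfloor-1}\}$. The worst-case number of thresholds that cannot be estimated consistently is therefore exactly $m+\lfloor m/(\lceil 1/(2\alpha)\rceil-1)\rfloor$, whereas for slopes it is always $2m$. A common threshold can be estimated consistently over the whole class if and only if there are at least $2m+1$ units.

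*Keywords:* Panel Data; Threshold Regression; Interactive Fixed Effects; Rank Condition; Minimax Bounds.

*JEL classification:* C13; C23; C24.

## 1. Introduction

Threshold regression describes a relationship that changes when an observed variable passes a critical level. In panels, this level was traditionally taken to be the same for every unit (Hansen, 1999). Countries and firms need not share their tipping points, however. Barassi, Karavias and Zhu (2023), henceforth BKZ, allow each unit its own threshold and slopes, in the presence of interactive fixed effects (IFE). For threshold effects of order $T^{-\alpha}$, they estimate each threshold with error $O_p(T^{2\alpha-1})$, the rate that Hansen (2000) obtains without factors.

The price is a restriction on the regressors. BKZ use the Common Correlated Effects (CCE) approach of Pesaran (2006), but must discard the average of the dependent variable, which is contaminated by the threshold terms. The averages of the $K$ regressors must therefore recover the factors alone. This requires a linear factor model for the regressors, a rank condition that implies strong factors and $m\le K$, and $T^\alpha/\sqrt N\to0$.

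We ask how far their conclusions extend when all these requirements are removed. Some units must be given up, because a factor that affects a single unit acts as an omitted variable. We therefore study the $n$-th largest error across units, for each fixed $n$. Our results hold under the tail, dependence and non-collinearity conditions of Section 4.

First, we construct an estimator that attains the usual rates, up to a logarithm, simultaneously for all but $2m$ units. For slopes, the number $2m$ cannot be reduced.

Second, and this is the main result, thresholds behave differently from slopes. The $m$ largest errors cannot be controlled. For $n>m$, the best uniform order of the $n$-th largest error is, up to a factor $\log T$,

$$
\min\{1,\;T^{2k\alpha-1}\},\qquad k=\Big\lfloor \frac{n}{n-m}\Big\rfloor .
$$

It is as if the threshold effect had been raised to the power $k$. The lower bound uses $k-1$ factors to pass a threshold effect along a chain of $k$ units, multiplying it by $T^{-\alpha}$ at each link. The upper bound shows that no arrangement of the factors produces a worse exponent. The number of lost thresholds thus rises in steps, from $m$ when $\alpha<1/(2m+2)$ to $2m$ when $\alpha\ge1/4$.

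The closest work is BKZ. Miao, Li and Su (2020) and Ditzen, Karavias and Westerlund (2026) study threshold regression with IFE and homogeneous parameters. Zhu (2019) and Armstrong, Weidner and Zeleneev (2022) allow weak factors when estimating a common linear slope. The preprint *Interactive Effects with a Fixed Number of Units* (2026) studies rank conditions that identify unit-specific slopes in linear panels. Yu and Phillips (2018) identify a threshold under endogeneity by assuming that the confounding is continuous, which we do not assume. To our knowledge, neither the exponents above nor the resulting count has appeared before.

Several of our tools are borrowed. The number $2m$ comes from the classical observation that two rank-$m$ matrices differ by a matrix of rank at most $2m$ (Anderson and Rubin, 1956; Moon and Weidner, 2015). Our moment conditions resemble those of Ahn, Lee and Schmidt (2013), with units and periods interchanged. We impose them as residual constraints, following Davies and Kovac (2001) and Candès and Tao (2007). The chains exploit the near-singularity of a perturbed Jordan block (Trefethen and Embree, 2005). The upper bound uses the maximal-volume idea of Goreinov and Tyrtyshnikov (2001). It also uses a Helly property of Hamming balls (see Alon, Jin and Sudakov, 2024), which we prove in the form needed with the search tree of Gramm, Niedermeier and Rossmanith (2003).

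Section 2 presents the model and Section 3 the estimators. Sections 4 and 5 contain the assumptions and the main results. Section 6 treats a common threshold, and Section 7 concludes. All proofs are in the appendices.

## 2. A Fully Heterogeneous Threshold Model without Factor Proxies

For $i=1,\dots,N$ and $t=1,\dots,T$, let

$$
y_{it}=\beta_i'x_{it}+\delta_i'w_{it}\,\mathbb I\{q_{it}\le\gamma_i\}+\lambda_i'f_t+\varepsilon_{it}. \tag{1}
$$

Here $x_{it}$ is $K\times1$, $w_{it}$ is a known $r\times1$ subvector of $x_{it}$, and $q_{it}$ is an entry of $x_{it}$. The unobserved vector $f_t$ has dimension at most $m$, where $m\ge1$ is known. Write $\theta_i=(\beta_i',\delta_i')'$ and mark true values with the superscript $0$.

BKZ add the equation

$$
x_{it}=\Pi_i'f_t+\xi_{it}, \tag{2}
$$

and require $N^{-1}\sum_i\Pi_i$ to have full row rank. We impose neither. As in Bai (2009), the dependence between regressors and factors is not modelled.

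For arrays $a=(a_i)_{i\le N}$ and $b=(b_i)_{i\le N}$, define

$$
\ell_n(a,b)=\text{the $n$-th largest of }\|a_1-b_1\|,\dots,\|a_N-b_N\|.
$$

Thus $\ell_n(\hat\gamma,\gamma^0)\le\rho$ means that at most $n-1$ thresholds are missed by more than $\rho$.

We take all thresholds in $\Gamma=[1,2]$. For the upper bounds this is a normalisation, since $q_{it}$ can be shifted and rescaled inside the indicator. Throughout,

$$
\delta=T^{-\alpha},\qquad \eta=\sqrt{\log T/T},\qquad \langle a,b\rangle=a'b/T\quad(a,b\in\mathbb R^T).
$$

## 3. Estimation

Let $\Gamma_T$ be the grid that divides $\Gamma$ into $\lceil T^{1-2\alpha}\rceil$ equal cells. A *grid interval* is a set $I=(a,b]$ or $I=(-\infty,b]$ with $a<b$ and finite endpoints in $\Gamma_T$. Write $|I|$ for the length of $I\cap[0,2]$. Stack observations over time into $y_i$, $\varepsilon_i$ and $X_i$, and let $W_i(I)$ have rows $w_{it}'\mathbb I\{q_{it}\in I\}$.

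An *instrument* $z$ is either a column of some $X_i$, with weight $\nu(z)=1$, or a column of some $W_i(I)$, with weight $\nu(z)=|I|$. Put

$$
g_i(\theta,\gamma)=X_i\beta_i+W_i((-\infty,\gamma_i])\,\delta_i .
$$

The *accepted set* $\mathcal S$ consists of all $(\theta,\gamma)$ with $\gamma\in\Gamma_T^N$ for which some $T\times N$ matrix $G=(G_1,\dots,G_N)$ of rank at most $m$ satisfies

$$
|\langle z,\;y_j-g_j(\theta,\gamma)-G_j\rangle|\le C_1\eta\sqrt{\nu(z)}\quad\text{for every unit $j$ and every instrument $z$.} \tag{3}
$$

The constant $C_1$ is fixed in Lemma 1. Each residual is checked against the instruments of all units, including its own. Our first estimator is any member of $\mathcal S$.

Two accepted points can disagree about $2m$ thresholds, so our second estimator takes a centre of the accepted set. Let $\mathcal S_\alpha$ contain the members of $\mathcal S$ with $\delta/B\le\|\delta_i\|\le B\delta$ for all $i$, where $B$ is the constant of Section 4. Define

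$$
\hat\gamma^{(n)}=\operatorname*{argmin}_{u\in\Gamma_T^N}\ \max_{(\theta,\gamma)\in\mathcal S_\alpha}\ell_n(u,\gamma). \tag{4}
$$

Ties are broken lexicographically, and $\hat\gamma^{(n)}=(1,\dots,1)$ if $\mathcal S_\alpha$ is empty. The centre need not itself be accepted. These estimators use $m$, $\alpha$ and $B$. They establish what is attainable, and we do not claim that they are fast to compute.

## 4. Assumptions

Fix $\alpha\in(0,1/2)$ and $B\ge1$. A *design* is a matrix $Z$ that contains, for each unit $i$ in some set, the columns of $X_i$ and those of $W_i(I)$ for a family of pairwise disjoint grid intervals $I$. Let $D_Z$ be the diagonal matrix of their weights.

**Assumption A.1** (Parameter Space). $N\le T^B$, and for all $i$, $\gamma_i^0\in\Gamma$, $\|\beta_i^0\|\le B$ and $\|\delta_i^0\|\le BT^{-\alpha}$.

**Assumption A.2** (Errors). $E[\exp(a'\varepsilon_i)\mid X_1,\dots,X_N]\le\exp(B\|a\|^2)$ for all $i$ and $a\in\mathbb R^T$.

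**Assumption A.3** (Regressors and Factors). Let $u_{jt}=1+\|x_{jt}\|+|\lambda_j'f_t|$. For all $i$ and $j$:

i) $(x_{it},x_{jt},f_t)$ is strictly stationary and $\beta$-mixing, with coefficient at most $Be^{-l/B}$ at lag $l$;

ii) $E\exp(u_{jt}^2/B)\le2$;

iii) $E[u_{jt}^2\mathbb I\{q_{it}\in I\}]\le B|I|$ for every interval $I\subseteq\Gamma$.

**Assumption A.4** (No Multicollinearity). For every design, $E(Z'Z/T)-D_Z/B$ is positive semidefinite.

**Assumption A.5** (Shrinking Thresholds). $\|\delta_i^0\|\ge T^{-\alpha}/B$ for all $i$.

Assumption A.2 makes the regressors strictly exogenous with respect to $\varepsilon_{it}$. It permits heteroskedasticity and serial and cross-sectional correlation. The tail and mixing requirements in A.2 and A.3 are stronger than those of BKZ. Part iii) of A.3 corresponds to their bounds on the density of $q_{it}$ and on moments conditional on it.

Assumption A.4 concerns observed variables only. Under (2), with independent idiosyncratic parts, any functions $d_i$ satisfy $E(\sum_i d_i(x_{it}))^2\ge\sum_iE\operatorname{Var}(d_i(x_{it})\mid f_t)$. In that case A.4 can be checked one unit at a time. It excludes regressors common to all units, so individual fixed effects count as one of the $m$ factors.

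Let $\mathcal P$ be the class of data generating processes satisfying (1) and A.1–A.5. For the lower bounds, $B$ must exceed a constant depending only on $K$ and $m$. The integer $n\le N$ is fixed. The positive constants $c$ and $C$, and the meaning of "large $T$", depend only on $(B,K,m,n,\alpha)$ unless stated otherwise. Infima are over all estimators.

## 5. Asymptotic Theory

Theorems 1 and 2 concern the units that retain the usual rates. Theorems 3 and 4 give the exponents for the remaining thresholds, and Theorem 5 counts those that are lost.

**Theorem 1.** *Under A.1–A.4 and for large $T$, the following holds with probability at least $1-1/T$. The set $\mathcal S$ is nonempty, and every $(\hat\theta,\hat\gamma)\in\mathcal S$ satisfies*

$$
\|\hat\theta_i-\theta_i^0\|^2+\|\delta_i^0\|^2\,|\hat\gamma_i-\gamma_i^0|\le C\,\frac{\log T}{T}
$$

*for all but at most $2m$ units.*

The theorem does not use A.5, so it allows unit-specific exponents $\alpha_i\ge\alpha$, as in BKZ. It does not say which units are exceptional. Their effect on cross-sectional medians and quartiles is limited, however, because they move any order statistic by at most $2m$ ranks.

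**Theorem 2.** *i) If $N\ge2m$, then for large $T$*

$$
\inf\sup_{\mathcal P}\mathbb P\{\ell_{2m}(\hat\beta,\beta^0)\ge1/12\}\ge3^{-m}.
$$

*The same bound holds for the threshold effects $(\delta_i^0)$, with $T^{-\alpha}/12$ in place of $1/12$.*

*ii) If $N\ge T^a$ for some fixed $a>0$, then as $T\to\infty$*

$$
\inf\sup_{\mathcal P}\mathbb P\{\ell_n(\hat\gamma,\gamma^0)\ge(a/4)\,T^{2\alpha-1}\log T\}\to1 .
$$

Thus $2m$ exceptions are necessary for the slopes. The logarithm in the simultaneous threshold bound is also necessary under the BKZ condition $T^\alpha/\sqrt N\to0$.

For $n>m$, put $k=\lfloor n/(n-m)\rfloor$.

**Theorem 3.** *If $n>m$, then for large $T$*

$$
\inf_{\mathcal P}\mathbb P\big\{\ell_n(\hat\gamma^{(n)},\gamma^0)\le C\,T^{2k\alpha-1}\log T\big\}\ge1-1/T .
$$

**Theorem 4.** *Let $\rho_n=1$ if $n\le m$, and $\rho_n=\min\{1,T^{2k\alpha-1}\}$ if $n>m$. For large $T$,*

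$$
\inf\sup_{\mathcal P}\mathbb P\{\ell_n(\hat\gamma,\gamma^0)\ge\rho_n/2\}\ge c .
$$

*This holds even if the data are i.i.d. over time and the $\varepsilon_{it}$ are Gaussian, mutually independent, and independent of the regressors and factors.*

The two bounds differ by at most a factor of order $\log T$. For $n>2m$ and $N\ge T^a$, Theorem 2 closes this gap. Table 1 lists the first cases.

**Table 1.** Minimax order of the $n$-th largest threshold error

| | $n=1$ | $n=2$ | $n=3$ | $n=4$ | $n=5$ | $n=6$ | $n=7$ |
|---|---|---|---|---|---|---|---|
| $m=1$ | $1$ | $T^{4\alpha-1}$ | $T^{2\alpha-1}$ | $T^{2\alpha-1}$ | $T^{2\alpha-1}$ | $T^{2\alpha-1}$ | $T^{2\alpha-1}$ |
| $m=2$ | $1$ | $1$ | $T^{6\alpha-1}$ | $T^{4\alpha-1}$ | $T^{2\alpha-1}$ | $T^{2\alpha-1}$ | $T^{2\alpha-1}$ |
| $m=3$ | $1$ | $1$ | $1$ | $T^{8\alpha-1}$ | $T^{4\alpha-1}$ | $T^{4\alpha-1}$ | $T^{2\alpha-1}$ |

*Notes:* Entries are capped at one, and logarithms are omitted.

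To see where the exponent comes from, order $k$ units so that each outcome but the last appears to respond to the next unit's regressors. The response matrix is then a nilpotent Jordan block. Moving the thresholds adds diagonal entries of order $\delta$. The resulting matrix has a singular value of order $\delta^k$, so $k-1$ factors explain it up to that error. With $m$ factors, $n$ units can be arranged in $n-m$ such chains.

**Theorem 5.** *Define*

$$
b(m,\alpha)=m+\left\lfloor\frac{m}{\lceil 1/(2\alpha)\rceil-1}\right\rfloor .
$$

*i) There is an estimator with $\ell_n(\hat\gamma,\gamma^0)\to0$ in probability, uniformly over $\mathcal P$, if and only if $n>b(m,\alpha)$.*

*ii) Let $K=2$ and $w_{it}=q_{it}$. The same equivalence holds on the subclass of $\mathcal P$ in which $x_{it}=\Pi_i'f_t^*+\xi_{it}$, the vector $(f_t,f_t^*)$ is i.i.d. Gaussian of bounded dimension, and the $\xi_{it}$ and $\varepsilon_{it}$ have mean zero and are independent of each other, across $i$ and $t$, and of the factors.*

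Part ii) concerns the case of distinct factors, in which the regressors have their own factors $f_t^*$ and $m$ counts those in the errors. A linear factor model for the regressors therefore does not by itself reduce the count. There is no conflict with BKZ, because the rank condition fails in our examples.

## 6. The Semi-Homogeneous Model

Let $\mathcal P_0\subset\mathcal P$ be the subclass in which all units share one threshold $\gamma^0$.

**Theorem 6.** *i) Let $N\ge2m+1$. For large $T$, uniformly over $\mathcal P_0$ and with probability at least $1-1/T$, the set $\mathcal S$ has a member whose thresholds all equal some $\hat\gamma$. Every such member satisfies $|\hat\gamma-\gamma^0|\le CT^{2\alpha-1}\log T$.*

*ii) If $N\le2m$, two members of $\mathcal P_0$, with $\gamma^0=1$ and $\gamma^0=2$, generate the same distribution of the data.*

With one factor, three units suffice and two do not, for every $\alpha\in(0,1/2)$. Part i) does not claim the further gain by a factor $N$ that BKZ obtain under their rank condition.

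## 7. Conclusion

Under our regularity conditions, dropping the CCE requirements costs at most $2m$ units, however large the panel. For slopes this cost is exact. For thresholds it depends on the size of the threshold effects, through the exponent $2\alpha\lfloor n/(n-m)\rfloor-1$.

The lower bounds use factors that load on at most two outcomes and whose conditional mean is discontinuous in the threshold variable. Pervasiveness or smoothness assumptions may give better rates. If (2) holds with exactly the same $m$ factors as in the errors, our upper bounds apply under A.1–A.5, but we have not shown that they are sharp. The remaining logarithm, fast computation and limiting distributions are also left open.

## Appendix A. Proofs of the Upper Bounds

Matrix norms are operator norms. Let $\bar\gamma_i$ be the smallest grid point not below $\gamma_i^0$.

### A.1. Preliminary lemmas

**Lemma 1.** *Assume A.1–A.3. There is a choice of $C_1$ such that, for large $T$, an event $\mathcal E$ of probability at least $1-1/T$ has the following properties. For all instruments $z,\tilde z$ and all $j$:*

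*(a) $|\langle z,\tilde z\rangle-E\langle z,\tilde z\rangle|\le\min\{\nu(z),\nu(\tilde z)\}/\log T$;*

*(b) $|\langle z,\tilde z\rangle|+|\langle z,y_j\rangle|\le C\nu(z)$;*

*(c) $(\theta^0,\bar\gamma)\in\mathcal S$.*

*Proof.* Let $I$ be a grid interval, or let $I=\mathbb R$ with the convention $|I|=1$. Let $\psi_t$ be a fixed function of $(x_{it},x_{jt},f_t)$ with $|\psi_t|\le u_{it}u_{jt}\mathbb I\{q_{it}\in I\}$. By A.3, $E|\psi_t|\le C|I|$. We claim that

$$
\Big|T^{-1}\sum_t\psi_t-E\psi_t\Big|\le|I|/\log T \tag{5}
$$

except with negligible probability. Here "negligible" means uniformly smaller than every negative power of $T$.

Set $\psi_t$ to zero when $\max(u_{it},u_{jt})>\log T$. By A.3 ii), this changes the sample with negligible probability and the mean by a negligible amount. The truncated variable is bounded by $\log^2T$ and has second moment at most $C|I|\log^2T$.

Split the periods into arithmetic progressions with step $\lceil\log^2T\rceil$. By the definition of $\beta$-mixing and induction, the joint law along each progression is within total variation $TBe^{-\log^2T/B}$ of the product law. Under the product law, Bernstein's inequality bounds the probability that the progression's average deviates by more than $|I|/(2\log T)$ by $2\exp(-cT|I|/\log^6T)$. Since $T|I|\ge T^{2\alpha}/2$, this proves (5).

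There are polynomially many instruments. Apply (5) and a union bound to $z_t\tilde z_t$, using the instrument of smaller weight, and to $u_{it}u_{jt}\mathbb I\{q_{it}\in I\}$. This gives (a) and

$$
T^{-1}\sum_tu_{it}u_{jt}\mathbb I\{q_{it}\in I\}\le C|I|\quad\text{for all }i,j,I. \tag{6}
$$

In particular, $|\langle z,\tilde z\rangle|\le C\nu(z)$.

By A.2, conditionally on the regressors, $|\langle z,\varepsilon_j\rangle|$ exceeds $s$ with probability at most $2\exp\{-Ts^2/(4B\langle z,z\rangle)\}$. Another union bound gives $|\langle z,\varepsilon_j\rangle|\le C\eta\sqrt{\nu(z)}$ for all $z$ and $j$, with total failure probability at most $1/T$. Since $|y_{jt}-\varepsilon_{jt}|\le Cu_{jt}$ and $\eta^2\le\nu(z)$, (b) follows.

For (c), take $G_{tj}=\lambda_j'f_t$. The residual in (3) is $\varepsilon_j+R_j$, where the rounding error $R_j$ vanishes unless $q_{jt}$ lies in one particular grid cell. By (6), $\langle R_j,R_j\rangle\le C\delta^2T^{2\alpha-1}=C/T$. Cauchy–Schwarz gives $|\langle z,R_j\rangle|\le C\sqrt{\nu(z)/T}$. Hence (3) holds if $C_1$ is large enough. ∎

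For the rest of this appendix we assume A.1–A.4 and work on $\mathcal E$.

**Lemma 2.** *Let $Z$ be a design with at most $p_0$ columns. Let $\phi_z(v)$ be the coefficient on column $z$ in the least squares regression of $v\in\mathbb R^T$ on $Z$. For large $T$, with constants that may depend on $p_0$:*

*(a) if $|\langle z,v\rangle|\le a\sqrt{\nu(z)}$ for all columns $z$, then $|\phi_z(v)|\le Ca/\sqrt{\nu(z)}$ for all columns $z$;*

*(b) $|\phi_z(y_j)|\le C$ for all $z$ and $j$.*

*Proof.* Put $D=D_Z$ and $\Omega=D^{-1/2}(Z'Z/T)D^{-1/2}$. By A.4 and Lemma 1(a), the smallest eigenvalue of $\Omega$ is at least $1/B-p_0/\log T\ge1/(2B)$. Part (a) follows from $D^{1/2}\phi(v)=\Omega^{-1}D^{-1/2}Z'v/T$.

For (b), write $\phi(y_j)=(D^{-1}Z'Z/T)^{-1}D^{-1}Z'y_j/T$. By Lemma 1(b), both $D^{-1}Z'Z/T$ and $D^{-1}Z'y_j/T$ have bounded entries. The former has determinant $\det\Omega\ge(2B)^{-p_0}$. Cramer's rule completes the proof. ∎

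**Lemma 3.** *Any two members $(\theta,\gamma)$ and $(\tilde\theta,\tilde\gamma)$ of $\mathcal S$ satisfy*

$$
\|\tilde\theta_j-\theta_j\|^2+\|\delta_j\|^2|\tilde\gamma_j-\gamma_j|\le C\eta^2
$$

*for all but at most $2m$ units $j$.*

*Proof.* It suffices to find one such unit in every set $U$ of $2m+1$ units. Let $G$ and $\tilde G$ be the matrices in (3), and let $g_j$ and $\tilde g_j$ be the regression functions. Since $\operatorname{rank}(\tilde G-G)\le2m$, there are numbers $a_j$ with $\max_{j\in U}|a_j|=1$ and $\sum_{j\in U}a_j(\tilde G_j-G_j)=0$. By (3), the vector $v=\sum_{j\in U}a_j(\tilde g_j-g_j)$ satisfies $|\langle z,v\rangle|\le C\eta\sqrt{\nu(z)}$ for every instrument.

If $\gamma_j\le\tilde\gamma_j$, then

$$
\tilde g_j-g_j=X_j(\tilde\beta_j-\beta_j)+W_j((-\infty,\gamma_j])(\tilde\delta_j-\delta_j)+W_j((\gamma_j,\tilde\gamma_j])\tilde\delta_j ,
$$

with the last term absent in case of equality. The other ordering is symmetric. So $v$ lies in the span of a design of bounded size.

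Apply Lemma 2(a) at a unit with $|a_j|=1$. It gives $\|\tilde\theta_j-\theta_j\|\le C\eta$, and it bounds either $\|\tilde\delta_j\|^2|\tilde\gamma_j-\gamma_j|$ or $\|\delta_j\|^2|\tilde\gamma_j-\gamma_j|$ by $C\eta^2$. The claim follows because $\|\delta_j\|^2\le2\|\tilde\delta_j\|^2+C\eta^2$. ∎

**Proof of Theorems 1 and 6 i).** Apply Lemma 3 with $(\theta^0,\bar\gamma)$ as one member, and note that $\|\delta_i^0\|^2|\bar\gamma_i-\gamma_i^0|\le C/T$. This proves Theorem 1. Under $\mathcal P_0$, the entries of $\bar\gamma$ are equal, so $\mathcal S$ has a member with a common threshold. If $N\ge2m+1$, at least one unit of any such member is not exceptional, and A.5 gives Theorem 6 i). ∎

### A.2. A selection lemma

The next lemma is deterministic and produces the exponent $k$. In its application, $\mathcal V_i$ holds the jumps of all outcomes at the candidate thresholds of unit $i$, and $L$ is a candidate loading space. Let $e_i$ denote the $i$-th unit vector.

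**Lemma 4.** *Fix $p$, $n>m$ and $b_0\ge1$, and put $k=\lfloor n/(n-m)\rfloor$. There is $c_0>0$, depending only on these numbers, such that the following holds for every $\delta\in(0,1]$ and $\epsilon=c_0\delta^k$.*

*Let $\mathcal V_1,\dots,\mathcal V_p$ be nonempty finite families of vectors in $\mathbb R^p$ of norm at most $b_0$. Call a subspace $L$ of dimension at most $m$ compatible if numbers $a(v)$ can be assigned to the vectors so that, for each $i$,*

$$
\operatorname{dist}(v-a(v)e_i,L)\le\epsilon\ \text{ for all }v\in\mathcal V_i,\qquad \delta/b_0\le\max_{v\in\mathcal V_i}|a(v)|\le b_0\delta .
$$

*Then one can choose $\hat v_i\in\mathcal V_i$ so that, for every compatible $L$, fewer than $n$ of the $\hat v_i$ lie within $\epsilon$ of $L$.*

*Proof.* We may assume that $p\ge n$ and that a compatible subspace exists. Constants in this proof depend only on $(p,n,m,b_0)$. Put

$$
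J=n-m,\qquad l=p-J+1,\qquad \tau=\delta/(4pb_0).
$$

Since $k>n/J-1=m/J$, we have $kJ>m$.

*Step 1: extremal matrices.* Let $\mathcal V_i^+=\mathcal V_i\cup\{\tau e_i\}$. Let $\mathcal A$ be the set of $p\times p$ matrices whose $i$-th column belongs to $\mathcal V_i^+$ for each $i$. Let $\Delta_h$ be the largest absolute $h\times h$ minor of any matrix in $\mathcal A$. It is positive because $\tau I\in\mathcal A$. Put $\vartheta=\Delta_l/\Delta_{l-1}$.

A *neighbour* $\tilde A$ of $A\in\mathcal A$ is obtained by adding $u_iv_i$ to column $i$ for each $i$, where $v_i\in\mathcal V_i^+$ and $|u_i|\le1/(4p)$. By multilinearity, corresponding $h\times h$ minors of $\tilde A$ and $A$ differ by at most

$$
\{(1+1/(4p))^p-1\}\Delta_h\le\Delta_h/2 .
$$

Write $\sigma_1\ge\dots\ge\sigma_p$ for singular values. The product $\sigma_1\cdots\sigma_h$ is the operator norm of the matrix of $h\times h$ minors. It therefore lies between the largest absolute minor and $2^p$ times that number. For any neighbour the product is at most $2^p\cdot3\Delta_h/2$, and it is at least $\Delta_h/2$ if $A$ attains $\Delta_h$. Taking ratios, every neighbour satisfies

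$$
\sigma_l(\tilde A)\le3\cdot2^p\,\vartheta\quad\text{if $A$ attains }\Delta_{l-1}, \tag{7}
$$

$$
\sigma_l(\tilde A)\ge\vartheta/(3\cdot2^p)\quad\text{if $A$ attains }\Delta_l . \tag{8}
$$

*Step 2: $\delta^k\le C(\vartheta+\epsilon)$.* Let $A$ attain $\Delta_{l-1}$, and fix a compatible $L$. We can write

$$
A=A_0+\operatorname{diag}(a_i)+R,
$$

where the columns of $A_0$ lie in $L$, $\|A_0\|\le C$, $|a_i|\le b_0\delta$ and $\|R\|\le\sqrt p\,\epsilon$. For a column equal to $\tau e_i$, take $a_i=\tau$.

Let $\tau_1=\tau/(4p)$. Obtain $\tilde a_i$ by moving $a_i$ a distance $\tau_1/2$ away from zero, so that $\tau_1/2\le|\tilde a_i|\le2b_0\delta$. For $1\le z\le1+\tau_1/(4b_0\delta)$, we have $|z\tilde a_i-a_i|\le\tau_1$. Hence $A_0+z\operatorname{diag}(\tilde a_i)+R$ is a neighbour of $A$. This range of $z$ has length $1/(64p^2b_0^2)$, which does not depend on $\delta$.

Put $M=-\delta\operatorname{diag}(\tilde a_i)^{-1}A_0$. Then $\|M\|\le C$ and $\operatorname{rank}M\le m$. By (7), throughout that range,

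$$
\sigma_l(M-z\delta I)\le C(\vartheta+\epsilon).
$$

Fix $k$ distinct points $z_1,\dots,z_k$ in the range, independently of $\delta$. Since $l=p-J+1$, there are $p\times J$ matrices $Q_h$ with orthonormal columns such that $\|(M-z_h\delta I)Q_h\|\le C(\vartheta+\epsilon)$.

Because $kJ>m$, there are $d_1,\dots,d_k\in\mathbb R^J$, not all zero, with $M\sum_hQ_hd_h=0$. Relabel and rescale so that $\|d_1\|=1\ge\|d_h\|$ for all $h$. Define

$$
P(x)=x\prod_{h=2}^k(x-z_h\delta).
$$

Then $P(M)\sum_hQ_hd_h=0$. Moreover, $P(M)-P(z_h\delta)I$ is a matrix of bounded norm times $M-z_h\delta I$. It follows that

$$
\Big\|\sum_hP(z_h\delta)Q_hd_h\Big\|\le C(\vartheta+\epsilon).
$$

Only the term $h=1$ is nonzero, so the left side equals $|P(z_1\delta)|\ge c\delta^k$. This proves the claim of Step 2.

*Step 3: the choice.* Now let $A$ attain $\Delta_l$. Take $\hat v_i$ to be its $i$-th column if that column comes from $\mathcal V_i$. Otherwise take any element of $\mathcal V_i$.

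Suppose that $n$ of the $\hat v_i$ lie within $\epsilon$ of some compatible $L$. For each column $\tau e_i$ of $A$ that does not come from $\mathcal V_i$, pick $v\in\mathcal V_i$ with $|a(v)|\ge\delta/b_0$, and replace the column by

$$
\tau e_i-\frac{\tau}{a(v)}v=-\frac{\tau}{a(v)}\{v-a(v)e_i\}.
$$

Since $|\tau/a(v)|\le1/(4p)$, the resulting matrix $\tilde A$ is a neighbour of $A$, and every replaced column lies within $\epsilon$ of $L$. Thus at least $n$ columns of $\tilde A$ lie within $\epsilon$ of $L$. So $\tilde A$ is within $\sqrt p\,\epsilon$ of a matrix of rank at most $p-n+m=l-1$.

By (8), $\vartheta\le C\epsilon$. Step 2 now gives $\delta^k\le Cc_0\delta^k$, which is false for small $c_0$. ∎

### A.3. Reduction to boundedly many units

**Lemma 5.** *Let $\mathcal G\subseteq\Gamma_T^N$ be nonempty, and let $H=1+n^n$. Suppose that for every subset of $\mathcal G$ with at most $H$ elements, some point $\gamma^*$ satisfies $\ell_n(\gamma^*,\gamma)\le\rho$ for all $\gamma$ in the subset. Then some $u\in\Gamma_T^N$ satisfies $\ell_n(u,\gamma)\le2\rho$ for all $\gamma\in\mathcal G$.*

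*Proof.* Suppose not. Build a tree of depth $n$ whose root is any element of $\mathcal G$. At a node $u$ of depth less than $n$, choose a witness $\gamma\in\mathcal G$ and $n$ coordinates at which $|u_i-\gamma_i|>2\rho$. Each of these coordinates gives one child, obtained by replacing $u_i$ with $\gamma_i$.

The root and the witnesses number at most $H$. Let $\gamma^*$ be the point supplied for them, and let $b(u)=\#\{i:|u_i-\gamma_i^*|>\rho\}$. At the root, $b\le n-1$.

At any internal node, one of the $n$ chosen coordinates has $|\gamma_i-\gamma_i^*|\le\rho$, and hence $|u_i-\gamma_i^*|>\rho$. Passing to that child lowers $b$ by one. After $n$ steps $b$ is negative, a contradiction. ∎

**Proof of Theorem 3.** Put $\rho=C_2\eta^2/\delta^{2k}$, with $C_2$ to be chosen. If $\rho>1$ there is nothing to prove, so assume $\rho\le1$.

Take any nonempty collection of at most $H$ members of $\mathcal S_\alpha$. Let $U$ be the set of units at which some member's threshold differs from the first member's by more than $\rho$. For large $C_2$, Lemma 3 gives $p=|U|\le2mH$. For $i\notin U$, let $\gamma_i^*$ be the first member's threshold.

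For $i\in U$, list the distinct thresholds of the members as $\chi_1<\dots<\chi_S$. Put $I_1=(-\infty,\chi_1]$ and $I_s=(\chi_{s-1},\chi_s]$ for $s\ge2$. Let $Z$ be the design formed from all these intervals, over all $i\in U$. It has at most $2mH(K+Hr)$ columns, so Lemma 2 applies with constants that do not depend on $C_2$.

Divide each list into *clusters*, meaning maximal runs whose consecutive gaps are at most $\rho$. For a cluster $\mathcal C=\{\chi_a,\dots,\chi_b\}$ of unit $i$ and an index $h\le r$, define a linear functional $\Phi_{i,\mathcal C,h}$ on $\mathbb R^T$. Its value at $v$ is the coefficient on the $h$-th column of $W_i(I_a)$ minus that on the $h$-th column of $W_i(I_{b+1})$, in the regression of $v$ on $Z$. The second term is omitted if $b=S$. Both intervals have weight at least $\rho$.

Let $\mathcal V_i$ consist of the vectors

$$
v_{i,\mathcal C,h}=\big(\Phi_{i,\mathcal C,h}(y_j)\big)_{j\in U}\in\mathbb R^p .
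$$

They have bounded norm by Lemma 2(b).

Fix one member $(\theta,\gamma)$ of the collection, with its matrix $G$. For $j\in U$, the vector $g_j(\theta,\gamma)$ lies in the span of $Z$. Its coefficient is $\delta_j$ on each interval of unit $j$ to the left of $\gamma_j$, and zero on all other intervals. Hence

$$
\Phi_{i,\mathcal C,h}(g_j)=\delta_{i,h}\,\mathbb I\{j=i,\ \gamma_i\in\mathcal C\}.
$$

The vector $(\Phi_{i,\mathcal C,h}(G_j))_{j\in U}$ lies in the row space $L$ of $(G_j)_{j\in U}$, which has dimension at most $m$. Applying Lemma 2(a) to the residuals in (3) gives

$$
\operatorname{dist}\big(v_{i,\mathcal C,h}-\delta_{i,h}\mathbb I\{\gamma_i\in\mathcal C\}e_i,\ L\big)\le C\eta/\sqrt\rho=C\delta^k/\sqrt{C_2}. \tag{9}
$$

Also, $\delta/(B\sqrt r)\le\max_h|\delta_{i,h}|\le B\delta$. Take $b_0\ge B\sqrt r$ large enough to bound the norms of the vectors. Then take $C_2$ so large that (9) is at most $c_0\delta^k$ for every $p\le2mH$. With these choices, every member's subspace $L$ is compatible in the sense of Lemma 4.

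Choose $\hat v_i$ by that lemma, and let $\gamma_i^*$ be any point of the corresponding cluster. If a member's threshold $\gamma_i$ is not in this cluster, (9) places $\hat v_i$ within $c_0\delta^k$ of that member's $L$. This happens for fewer than $n$ units. Clusters have diameter at most $H\rho$, so $\ell_n(\gamma^*,\gamma)\le H\rho$ for every member of the collection.

By Lemma 5, the minimum in (4) is at most $2H\rho$. By Lemma 1(c), A.1 and A.5, $(\theta^0,\bar\gamma)\in\mathcal S_\alpha$. Therefore $\ell_n(\hat\gamma^{(n)},\gamma^0)\le2H\rho+T^{2\alpha-1}$ on $\mathcal E$. ∎

## Appendix B. Proofs of the Lower Bounds

### B.1. The regressors

All examples are i.i.d. over time, with regressors independent across units. Let $\omega_{it}$ be the first entry of $w_{it}$. For $\rho\in(0,1]$, put

$$
\mu_{it}=\omega_{it}\,\mathbb I\{1<q_{it}\le1+\rho\}.
$$

*Specification I.* The entries of $x_{it}$ are independent and uniform on $[-3,3]$. Set $h_{it}=\mu_{it}$.

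*Specification II.* Here $K=2$, and $w_{it}=q_{it}$ is uniform on $[-3,3]$. Let $h_{it}\sim N(0,1)$ be independent of $q_{it}$. The second regressor is $\mu_{it}-h_{it}$ for $i\le n$, and $h_{it}$ for $i>n$.

We check A.4. By independence across units, it suffices to bound one unit's variance from below. Let $\psi$ be a step function that is constant on $(-\infty,1]$ and zero on $(2,\infty)$. Let $a$ and $V$ be the mean and variance of $q\{b+\psi(q)\}$. Integrating over $[2,3]$ gives $a^2+b^2\le CV$. Hence $\int_0^2q^2\psi(q)^2dq\le CV$, and so

$$
V\ge c\Big(b^2+\int_0^2\psi^2\Big). \tag{10}
$$

In Specification I, each other regressor contributes an uncorrelated term with variance of the form $3E\{b+\psi(q)\}^2$, which obeys the same bound. In Specification II, a coefficient $b_2$ on the second regressor adds $b_2^2$ to the variance. For $i\le n$ it also changes $\psi$ by $b_2\mathbb I_{(1,1+\rho]}$. In both specifications, (10) gives A.4.

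Below, the factors are bounded linear combinations of bounded or Gaussian variables, with bounded second moments conditional on the threshold variables. The loadings are bounded. The errors are independent Gaussian variables with variances in $[1,4]$, independent of the regressors and factors. Thus all the examples belong to $\mathcal P$ when $B$ is large enough.

### B.2. Proof of Theorems 4 and 5

Take $\rho=\rho_n$. For $s\in\{1,2\}^n$, give unit $i\le n$ the regression function

$$
g_{it}^\circ-\delta s_ih_{it},\qquad g_{it}^\circ=\delta\omega_{it}\mathbb I\{q_{it}\le1\}+2\delta\mu_{it}.
$$

This has the form (1), with $\|\delta_i\|=\delta$ and $\gamma_i=1+(2-s_i)\rho$. In Specification I, $\beta_i=0$. In Specification II, the slope on the second regressor is $\delta s_i$. Units $i>n$ have zero loadings and fixed admissible parameters. Let $\mathbb P_s$ denote the law of the data under the factors specified next.

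*The case $n\le m$.* Give unit $i\le n$ its own factor $\delta s_ih_{it}+\zeta_{it}$, with loading one, where $\zeta_{it}$ and $\varepsilon_{it}$ are independent standard normal. All the laws $\mathbb P_s$ then coincide. Call the common law $\mathbb Q$.

*The case $n>m$.* Divide the first $n$ units into $n-m$ chains, each of length at least $k$. A chain of length $\kappa$ receives $\kappa-1$ factors, so exactly $m$ factors are used.

Label the units of one chain $1,\dots,\kappa$, and put $\pi_l=(-1)^{l-1}\delta^ls_1\cdots s_l$. For $l<\kappa$, define

$$
f_{lt}=h_{l+1,t}+\pi_lh_{1t}+\zeta_{lt},\qquad \zeta_{lt}\sim N(0,1/s_{l+1}),
$$

where the $\zeta_{lt}$ are independent of each other and of the regressors. Factor $l$ has loading $1$ on unit $l$, loading $\delta s_{l+1}$ on unit $l+1$, and loading zero elsewhere.

Let $X$ denote all the regressors. Since $\pi_1=\delta s_1$ and $\pi_i=-\delta s_i\pi_{i-1}$,

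$$
E(\lambda_i'f_t\mid X)=\delta s_ih_{it}+\begin{cases}h_{i+1,t},&i<\kappa,\\-\pi_\kappa h_{1t},&i=\kappa.\end{cases}
$$

Therefore

$$
E(y_{it}\mid X)=g_{it}^\circ+\begin{cases}h_{i+1,t},&i<\kappa,\\-\pi_\kappa h_{1t},&i=\kappa.\end{cases} \tag{11}
$$

The only dependence on $s$ in (11) is through $\pi_\kappa$, and $|\pi_\kappa|\le C\delta^k$.

The conditional covariance matrix can be made free of $s$. The conditional covariance of $y_{it}$ and $y_{i+1,t}$ is $\delta s_{i+1}\cdot s_{i+1}^{-1}=\delta$, and other covariances vanish. Choose

$$
\operatorname{Var}(\varepsilon_{it})=4-\frac{\mathbb I\{i<\kappa\}}{s_{i+1}}-\delta^2s_i\,\mathbb I\{i>1\}\in[1,4].
$$

Given $X$, the outcomes of the chain are then Gaussian. Their covariance matrix has $4$ on the diagonal and $\delta$ next to it, so its eigenvalues are at least $2$.

Let $\mathbb Q$ be the law obtained by deleting the term $\pi_\kappa h_{1t}$ from (11) in every chain. It does not depend on $s$. For Gaussian laws with common covariance $\Sigma$ and mean difference $d$, the second moment of the likelihood ratio is $\exp(d'\Sigma^{-1}d)$. Hence

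$$
E_s\Big(\frac{d\mathbb Q}{d\mathbb P_s}\Big)^2\le E\exp\Big(C\delta^{2k}\sum_{i\le n}\sum_th_{it}^2\Big). \tag{12}
$$

In Specification I, the right side is at most $(1+C\rho\delta^{2k})^{nT}$. This is bounded, because $T\rho\delta^{2k}\le1$. In Specification II, it equals $(1-2C\delta^{2k})^{-nT/2}$, which is bounded for large $T$ whenever $2k\alpha\ge1$.

*From testing to estimation.* Given any estimator, let $\hat s_i$ index the point of $\{1+\rho,1\}$ nearest to $\hat\gamma_i$, with a fixed rule for ties. The $2^n$ events

$$
F_s=\{\hat s_i\ne s_i\text{ for all }i\le n\}
$$

partition the sample space, so $\mathbb Q(F_s)\ge2^{-n}$ for some $s$. By Cauchy–Schwarz,

$$
\mathbb P_s(F_s)\ge\frac{\mathbb Q(F_s)^2}{E_s(d\mathbb Q/d\mathbb P_s)^2}\ge c .
$$

On $F_s$, all $n$ thresholds are missed by at least $\rho/2$. With Specification I, this proves Theorem 4.

*The count.* By Theorems 3 and 4, uniform consistency fails exactly when $n\le m$ or $2k\alpha\ge1$. For $n>m$, the latter condition is equivalent to $n/(n-m)\ge\lceil1/(2\alpha)\rceil$, that is, to

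$$
n-m\le \frac{m}{\lceil1/(2\alpha)\rceil-1}.
$$

This proves Theorem 5 i).

For part ii), it remains to show that Specification II lies in the stated subclass. Let $h_t=(h_{it})_{i\le n}$. The vector $(h_t,f_t)$ is Gaussian, is independent of the threshold variables, and has a covariance matrix whose eigenvalues are bounded away from zero. For a small constant $c>0$, we can therefore realise it as $(h_t^*+\upsilon_t,f_t)$, where $\upsilon_t\sim N(0,cI_n)$ is independent of the Gaussian vector $(h_t^*,f_t)$. For $i\le n$, the second regressor is

$$
(E\mu_{it}-h_{it}^*)+(\mu_{it}-E\mu_{it}-\upsilon_{it}).
$$

Take the first bracket as the $i$-th entry of $f_t^*$. Take $q_{it}$ and the second bracket as $\xi_{it}$. For $i>n$, take $\Pi_i=0$. All the required mean and independence conditions hold. ∎

### B.3. Proof of Theorems 2 and 6 ii)

Use the regressors of Specification I. Consider two units and one factor, and let $d_{it}$ and $g_{it}^\circ$ be bounded functions of $x_{it}$. For $s\in[1,2]$, take the regression functions

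$$
g_{1t}^\circ-d_{1t}/s,\qquad g_{2t}^\circ-s\,d_{2t}.
$$

Let the loadings be $(1,s)$, and let $f_t=d_{1t}/s+d_{2t}+\zeta_t$ with independent $\zeta_t\sim N(0,1/s)$. Let the error variances be $3-1/s$ and $3-s$. Then

$$
\begin{pmatrix}y_{1t}\\y_{2t}\end{pmatrix}\Big|\,X\ \sim\ N\left(\begin{pmatrix}g_{1t}^\circ+d_{2t}\\g_{2t}^\circ+d_{1t}\end{pmatrix},\begin{pmatrix}3&1\\1&3\end{pmatrix}\right),
$$

whatever the value of $s$. We use independent pairs of this kind, with one factor for each pair. Any remaining units have zero loadings and fixed parameters.

**Theorem 2 i).** Take $g_{it}^\circ=\delta\omega_{it}\mathbb I\{q_{it}\le1\}$ and $d_{it}=\omega_{it}$. In each of $m$ pairs, draw $s$ independently and uniformly from $\{1,3/2,2\}$. The data are independent of these draws.

Each unit has three possible slopes, at least $1/6$ apart, so an estimate is at distance less than $1/12$ from at most one of them. In each pair, at least one value of $s$ therefore makes both errors at least $1/12$. With probability at least $3^{-m}$, this happens in all pairs.

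For the threshold effects, repeat the argument with $d_{it}=\delta\omega_{it}\mathbb I\{q_{it}\le1\}$ and $g_{it}^\circ=3d_{it}$. ∎

**Theorem 6 ii).** Take $\rho=1$, $d_{1t}=-2\delta\mu_{1t}$, $d_{2t}=\delta\mu_{2t}$, and

$$
g_{1t}^\circ=\delta\omega_{1t}\mathbb I\{q_{1t}\le1\}-\delta\mu_{1t},\qquad g_{2t}^\circ=\delta\omega_{2t}\mathbb I\{q_{2t}\le1\}+2\delta\mu_{2t}.
$$

Both units have threshold $2$ when $s=1$, and threshold $1$ when $s=2$. Use $\lceil N/2\rceil\le m$ pairs with the same $s$, and discard one unit if $N$ is odd. ∎

**Theorem 2 ii).** Use no factors, standard normal errors, and regression functions $\delta\omega_{it}\mathbb I\{q_{it}\le\gamma_i\}$. Draw the $\gamma_i$ independently and uniformly from $\{1,1+\rho\}$, where $\rho=(a/2)T^{2\alpha-1}\log T$.

For one unit, the Kullback–Leibler divergence between the two laws is at most $T\delta^2\rho=(a/2)\log T$. Any two laws satisfy $\int\min(d\mathbb P,d\mathbb Q)\ge\tfrac12e^{-KL(\mathbb P,\mathbb Q)}$ (Tsybakov, 2009, Lemma 2.6). The Bayes error for one unit is therefore some $p_T\ge T^{-a/2}/4$.

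Given the data, the thresholds are independent. Any decision about unit $i$ is wrong with conditional probability at least the smaller of its two posterior probabilities. These minima are i.i.d. across units, with mean $p_T$. The number of wrong decisions thus stochastically dominates a $\operatorname{Binomial}(N,p_T)$ variable. Since $Np_T\to\infty$, at least $n$ thresholds are missed by $\rho/2$ or more, with probability tending to one. ∎
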